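# Mixture Size in Adversarial Imitation Learning with General Function Approximation: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably efficient adversarial imitation learning (AIL) with general function approximation returns a mixture: one of many policies is drawn at the start of each episode. Yet a single Markov policy with the same values always exists, and practical methods train only one. This paper asks how many policies the output must mix. We study the model-free setting of OPT-AIL, with Bellman completeness, a small generalized eluder coefficient, and a convex reward class of dimension $n$. Up to polynomial factors, returning a mixture of $k$ Markov policies has worst-case sample complexity $\exp(\widetilde\Theta(n/k))$. Thus one policy costs exponentially many samples, and a polynomial budget forces $k=\Omega(n/\log n)$. The lower bound holds even with a generative model and an interactive expert. We also show that the obstruction disappears under low Bellman eluder dimension. There, a step-by-step variant of OPT-AIL returns one Markov policy with polynomial interaction complexity and no additional demonstrations.

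**Keywords:** Imitation learning, general function approximation, mixture policies, fixed points, sample complexity.

## 1 Introduction

Adversarial imitation learning alternates between learning a reward that separates the learner from the expert and learning a policy for that reward. Xu et al. [1] proved that their method, OPT-AIL, has polynomial expert sample complexity and interaction complexity under general function approximation.

Their guarantee concerns the average of all $K$ policy iterates. To obtain it, one stores every iterate and draws a new one for each episode. An individual iterate may imitate poorly. Their implementation, in contrast, maintains one actor. This suggests a question.

> *Under the assumptions that make OPT-AIL efficient, how many policies must the output mix?*

Two classical facts bracket the answer. For rewards of dimension $n$, Carathéodory's theorem reduces any mixture to $n+1$ of its components [2]. The Derman–Strauch theorem gives one Markov policy with the same occupancy measures as the mixture [3]. The latter construction uses the transitions, which a model-free learner does not estimate. We determine the cost of every mixture size between these two, up to logarithmic factors in the exponent.

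**Table 1.** Here $\varepsilon$ is the imitation gap, $\mathcal N$ denotes covering numbers, and $d^+$ is the restart coefficient of Section 5. The upper bounds share the expert sample complexity of OPT-AIL. The lower bound counts demonstrations and interactions together.

| Result | Exploration condition | Policies mixed | Interaction complexity |
|---|---|---|---|
| OPT-AIL [1] | small $d_{\rm GEC}$ | all iterates | $\widetilde O(H^4d_{\rm GEC}\log(\mathcal N(\mathcal Q)\mathcal N(\mathcal R))/\varepsilon^2)$ |
| Theorem 1 | small $d_{\rm GEC}$ | $k$ | at least $\exp(\Omega(n/k))/\mathrm{poly}$ |
| Theorem 2 | small $d_{\rm GEC}$ | $k$ | at most $\exp(\widetilde O(n/k))\cdot\mathrm{poly}$ |
| Theorem 3 | small $d^+$ | $1$ | $\widetilde O(H^6d^+\log(\mathcal N(\mathcal Q)\mathcal N(\mathcal R))/\varepsilon^2)$ |

The contributions are as follows.

1. An algorithm using $T$ samples must, in the worst case, mix $\Omega(n/\log(nT))$ policies. These may be arbitrary stochastic, non-stationary Markov policies.
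2. A new algorithm attains this trade-off for every $k$, up to logarithmic factors.
3. Low Bellman eluder dimension permits $k=1$ at polynomial cost. Hence two standard exploration conditions differ exponentially once a single policy is required.

## 2 Related Work

### 2.1 Adversarial Imitation Learning

Mixture outputs go back to apprenticeship learning [2] and persist under general function approximation [1, 4]. With known or estimated tabular transitions, occupancy measures give a single policy [5, 6]. Freezing a policy one step at a time is the idea of forward training [7], FAIL [8] and OVI [9]. FAIL assumes a class adapted to the expert's values, and OVI assumes such a class and also queries the expert. Our Algorithm 2 uses the same ordering, but needs only optimal values and offline demonstrations.

### 2.2 General Function Approximation in Reinforcement Learning

We use the generalized eluder coefficient (GEC) of [10], the Bellman eluder dimension and confidence sets of [11], and the optimistic objective of [12]. Recent single-policy guarantees for constrained MDPs assume a suitable parametric policy class [13], or a critic class closed under backups of all bounded functions [14]. Fixed-point hardness also arises for stationary equilibria of Markov games [15]. We know of no earlier trade-off between mixture size and sample complexity under the assumptions of [1].

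### 2.3 Fixed Points and Convex Geometry

Lemma 5 is a compact variant of the path construction of Hirsch, Papadimitriou and Vavasis [16] and its randomized and coded versions [17, 18]. We analyze it by the zero-chain method [19]. Lemma 1 amplifies it to a Sperner-type statement. The closest result is that of Gao et al. [20], who show that finding three colors is hard on very fine grids. We need polynomial resolution and hardness exponential in the number of colors. Combination locks and randomly labeled states are standard lower-bound devices; see [21] for the latter.

Our upper bound is inspired by Dobbins's theorem that a point of a $kj$-dimensional polytope averages $k$ points on $j$-dimensional faces [22]. The robust substitute that we prove uses Minty's parametrization [23].

## 3 Preliminary

### 3.1 Markov Decision Process

Consider an episodic MDP with horizon $H$, initial state $s_1$ and unknown transitions. State and action spaces are finite but arbitrarily large, and states may depend on the step. For a reward $r=(r_h)_{h\le H}$ with values in $[0,1]$, let $V_r^\pi$ be the value of $\pi$ and $Q^{\star,r}$ the optimal Q-function. Let $\mathcal T_h^r$ be the Bellman optimality operator. For $Q=(Q_h)_{h\le H}$, with $Q_{H+1}=0$, write
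$$V(Q)=\max_aQ_1(s_1,a),\qquad \mathcal E_h(Q,r)=Q_h-\mathcal T_h^rQ_{h+1}.$$
The greedy policy $\pi_Q$ breaks ties in a fixed order.

A *Markov policy* chooses its action, possibly at random, from the current step and state. A *$k$-mixture* draws one of at most $k$ Markov policies and follows it for the whole episode. A *voting policy* draws a fresh function $Q_h$, called a voter, from a fixed distribution at each step $h$ and acts greedily. Voting policies are Markov.

### 3.2 Imitation Learning

The learner receives $N$ trajectories of an arbitrary expert $\pi^{\rm E}$ and runs $K$ episodes. It never observes rewards. The imitation gap of $\pi$ is $V^{\pi^{\rm E}}_{r^{\rm true}}-V^\pi_{r^{\rm true}}$. Our upper bounds control the larger quantity
$$\operatorname{Gap}(\pi)=\max_{r\in\mathcal R}\big(V_r^{\pi^{\rm E}}-V_r^\pi\big).$$

### 3.3 AIL with General Function Approximation

As in [1], the learner knows product classes $\mathcal R=\prod_h\mathcal R_h$ and $\mathcal Q=\prod_h\mathcal Q_h$, with ranges $[0,1]$ and $[0,H]$. We take them to be closed. Let $\mathcal N_\rho(\mathcal R)$ and $\mathcal N_\rho(\mathcal Q)$ be the largest sup-norm covering numbers of their factors.

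**Assumption 1 (Rewards).** $\mathcal R$ is convex and contains $r^{\rm true}$.

Convexity is the standard condition under which the reward optimization error in [1] vanishes.

**Assumption 2 (Realizability and completeness).** For all $r\in\mathcal R$ and $h$, we have $Q^{\star,r}\in\mathcal Q$ and $\mathcal T_h^r\mathcal Q_{h+1}\subseteq\mathcal Q_h$.

**Assumption 3 (GEC [1, 10]).** With $d=d_{\rm GEC}(\varepsilon')$, every sequence $(Q^l,r^l)_{l\le I}$ in $\mathcal Q\times\mathcal R$ and every $\mu>0$ satisfy, for $\pi^l=\pi_{Q^l}$,
$$\sum_{l\le I}\big(V(Q^l)-V_{r^l}^{\pi^l}\big)\le\frac\mu2\sum_{l\le I}\sum_{i<l}\mathbb E_{\pi^i}\sum_h\mathcal E_h(Q^l,r^l)^2+\frac d{2\mu}+\sqrt{dHI}+\varepsilon'HI.\tag{1}$$

For a dataset $\mathcal D$, define
$$\operatorname{BE}_h(Q,r)=L_h(Q_h)-\min_{g\in\mathcal Q_h}L_h(g),\quad L_h(g)=\sum_{\mathcal D}\Big(g(s_h,a_h)-r_h(s_h,a_h)-\max_aQ_{h+1}(s_{h+1},a)\Big)^2.$$

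Let $\widehat V_r^{\rm E}$ be the mean return of the demonstrations. Throughout, $\varepsilon,\delta\in(0,1]$, and $C$ denotes a large absolute constant. The upper bounds assume
$$N\ge CH^2\log\big(2H\mathcal N_{\varepsilon/(4H)}(\mathcal R)/\delta\big)/\varepsilon^2.\tag{2}$$
Hoeffding's inequality on a cover of each $\mathcal R_h$ then gives $\max_r|\widehat V_r^{\rm E}-V_r^{\pi^{\rm E}}|\le\varepsilon$ with probability at least $1-\delta/4$.

## 4 The Trade-off between Mixture Size and Interaction

### 4.1 Lower Bound

We allow the learner stronger access than episodes. A *query* $(h,s,a)$ returns a sample of the next state and the expert's action at $s$. An episode or demonstration costs $H$ queries.

**Theorem 1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. For each $n\ge2$, there are classes $\mathcal R,\mathcal Q$ and a family of MDPs with deterministic Markov experts that satisfy Assumptions 1–3. They have $n$ actions, horizon $H=n^{O(1)}$, returns in $[0,1]$, and, for $\rho,\varepsilon'\in(0,1]$,
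$$\dim\mathcal R=n,\qquad \log\mathcal N_\rho(\mathcal Q)\le n\log(2n/\rho),\qquad d_{\rm GEC}(\varepsilon')\le9nH\log(e/\varepsilon').$$
Let $k,T\ge1$ satisfy $k\log(nT)\le cn$. For every algorithm that makes at most $T$ queries and returns a $k$-mixture, there is an instance on which its imitation gap is at least $1/(10\sqrt n)$ with probability at least $1/12$.

In the construction, the agent writes a long string that the state conceals. A Markov policy therefore writes nearly independent symbols, whose frequencies concentrate. The environment maps these frequencies to a distribution over $n$ outcomes. It never produces an unwritten symbol, which keeps the GEC small. However, finding frequencies that produce more than $Cm$ outcomes takes $e^{\Omega(m)}$ queries, up to logarithmic factors. The expert produces all $n$ outcomes equally often.

**Remark 1.** For returns in $[0,1]$, keeping $O(\varepsilon^{-2}\log(1/\delta))$ random iterates changes the true value by at most $\varepsilon$, by Hoeffding's inequality. Taking $n\asymp\varepsilon^{-2}$ shows that no polynomial-sample method improves on this size, or on Carathéodory's $n+1$, by more than a logarithmic factor.

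**Remark 2.** The expert in Theorem 1 is suboptimal, as the theorems of [1] permit. Some suboptimality is necessary. If the expert is $\nu$-optimal and a mixture has gap $\varepsilon$, Markov's inequality shows that a random component has gap at most $(\nu+\varepsilon)/\delta$ with probability $1-\delta$.

### 4.2 Algorithm Description

The algorithm splits the expert's value among several randomly perturbed rewards. For most of these rewards, the near-optimal policies differ in only $\widetilde O(1+n/k)$ directions. A fixed-point search in those directions then produces one Markov policy.

Let $n\ge1$ be the affine dimension of $\mathcal R$, and let $\mathbb B$ be the Euclidean unit ball. By John's theorem, there is an affine parametrization $\mathcal R=\{r_\theta:\theta\in\Theta\}$ with $\mathbb B\subseteq\Theta\subseteq n\mathbb B$. Define
$$\ell_\pi(\theta)=V^\pi_{r_\theta},\qquad V^\star(\theta)=\max_\pi\ell_\pi(\theta).$$
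Since rewards lie in $[0,1]$ on $\mathbb B$, the affine functions $\ell_\pi$ and their Monte Carlo estimates are $H$-Lipschitz. So are $V^\star$ and $\theta\mapsto Q_h^{\star,r_\theta}(s,a)$.

For a large absolute constant $C_0$, set
$$A=\lceil C_0nH/(\varepsilon\delta)\rceil,\quad \alpha=A^{-13},\quad d=1+\lceil d_{\rm GEC}(A^{-14})\rceil,\quad \rho=(Ad)^{-C_0},$$
$$m=\lceil(Ad)^{C_0}\log(2\mathcal N_\rho(\mathcal Q))\rceil,\quad J=\lceil\log_2(2H/\varepsilon)\rceil,\quad \kappa=\min\{n,\max\{1,\lfloor k/J\rfloor\}\}.$$
Let $\Theta'=(1-2/A)\Theta$, so that $\Theta'+(2/A)\mathbb B\subseteq\Theta$. Fix an $\alpha$-net of $\Theta'$ with at most $A^{14n}$ points.

The algorithm keeps one dataset $\mathcal D$, initially empty. Call $Q\in\mathcal Q$ *plausible for* $\theta$ if $\operatorname{BE}_h(Q,r_\theta)\le m$ for all $h$. There are three subroutines.

**Test$(\theta,Q,\pi)$.** Form an estimate $\widehat\ell_\pi$ from $m$ episodes. The test passes if $\widehat\ell_\pi(\theta)\ge V(Q)-2\alpha$. Otherwise, add $m$ fresh episodes of $\pi$ to $\mathcal D$.

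**Solve$(\theta)$.** Choose a plausible $Q$ maximizing $V(Q)$ and test $(\theta,Q,\pi_Q)$. Repeat until the test passes, and return $\widehat\ell_{\pi_Q}$.

**Search$(\theta,\ell,E)$.** Here $\ell$ is affine and $E$ is a subspace, with orthogonal projection $\Pi_E$. Let $Y$ be a cube in $\theta+E$ with center $\theta$ and half-width $A^{-11}$. Equip it with a coarse grid of mesh $A^{-15}/d$ and a refinement $W$ of mesh $A^{-30}/d$. For $y\in W$, let $v_y$ be the value at $y$ of Solve$(y)$. Choose a family $(Q^y)_{y\in W}$ such that
$$Q^y\text{ is plausible for }y,\qquad V(Q^y)\ge v_y-\alpha,\qquad \|Q_h^y-Q_h^{y'}\|_\infty\le H\|y-y'\|\quad\text{for all }h,y'.\tag{3}$$
For $y\in Y$, define a voting policy $\pi_y$. At each step it rounds the coordinates of $y$, independently and without bias, to a corner $u$ of its coarse cell and uses $Q_h^u$. Test $(y,Q^y,\pi_y)$ for each $y\in W$. After any failure, choose a new family and restart the tests. When all pass, return the tested policy minimizing $\|\Pi_E(\nabla\widehat\ell_{\pi_y}-\nabla\ell)\|$.

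**Algorithm 1: AIL with $k$ Policies**

1. Draw $z_1,\dots,z_\kappa$ independently and uniformly from $A^{-1}\mathbb B$. Set $g(\theta)=\widehat V^{\rm E}_{r_\theta}$ and $w=1$.
2. Repeat for $J$ rounds, stopping early if $w=0$:
   - **Split.** Run projected online gradient descent on $\Theta'$ for enough iterations to guarantee average regret at most $\alpha$. At iterate $\theta^t$, use the loss $\theta\mapsto\kappa^{-1}\sum_i\ell_i^t(\theta+z_i)-g(\theta)$, where $\ell_i^t=\text{Solve}(\theta^t+z_i)$. Let $\ell_i$ and $\bar\theta$ be the averages of $\ell_i^t$ and $\theta^t$. Put $\theta_i=\theta^\circ+z_i$, where $\theta^\circ$ is the net point nearest $\bar\theta$.
   - **Merge.** For each $i$, start with $E=\{0\}$ and compute $\pi=\text{Search}(\theta_i,\ell_i,E)$. If $\nabla\widehat\ell_\pi-\nabla\ell_i$ is within $1/A$ of $E$, accept $\pi$ with weight $w/\kappa$. Otherwise enlarge $E$ by this vector and search again. Abandon $i$ once $\dim E>30n/\kappa+2$.
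   - Multiply $w$ by the fraction of abandoned indices. If $w>0$, replace $g$ by the mean of the abandoned $\ell_i$.
3. Give any remaining weight to an accepted policy and return the mixture.

### 4.3 Theoretical Analysis

**Theorem 2 (Upper Bound).** Suppose Assumptions 1–3 and (2) hold. For every $k\ge1$, with probability at least $1-\delta$, Algorithm 1 returns a $k$-mixture with $\operatorname{Gap}\le8\varepsilon$ using
$$K\le(Ad)^{\,C(1+n\log(2H/\varepsilon)/k)}\log\big(2\mathcal N_\rho(\mathcal Q)\big)$$
episodes.

The proofs of Theorems 1 and 2 are in Appendix A.

**Remark 3.** Suppose the remaining parameters are polynomial in $n$, as in Theorem 1. Then the logarithm of the worst-case sample complexity lies between $\Omega(n/k)-O(\log n)$ and $O((n/k)\log^2n+\log n)$.

## 5 Learning a Single Markov Policy

### 5.1 Algorithm Description

Averaging a mixture's decision rules at every step destroys the correlation between steps. Averaging only the first rule is harmless, because the distribution of the next state is unchanged. The old continuation then shows that the expert's value is still attainable for every reward. We can therefore freeze the first rule and solve the remaining imitation problem again. This requires exploration from intermediate steps.

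**Assumption 4 (Restart GEC).** With $d=d^+(\varepsilon')$, inequality (1) holds after the following changes, for every $t\le H$ and $Q^0\in\mathcal Q$. The policy $\pi^l$ follows $\pi_{Q^0}$ before step $t$ and $\pi_{Q^l}$ from then on. Bellman errors are summed over $h\ge t$. The $l$-th term on the left is
$$\mathbb E_{\pi^l}\Big[\max_aQ_t^l(s_t,a)-\sum_{h\ge t}r_h^l(s_h,a_h)\Big].$$

In this section set
$$d=1+d^+(\varepsilon/H^2),\quad \rho=\frac{\varepsilon^2}{H^4d},\quad \iota=\log\frac{2H\mathcal N_\rho(\mathcal Q)\mathcal N_\rho(\mathcal R)}\delta,\quad I=\Big\lceil\frac{H^5d\iota}{\varepsilon^2}\Big\rceil,\quad \lambda=\sqrt{\frac{H^3\iota I}d}.$$

**Algorithm 2: Forward OPT-AIL.** For $t=1,\dots,H$:

1. Run the frozen rules $\widehat\pi_1,\dots,\widehat\pi_{t-1}$ for $I$ episodes. Let $\widehat{\mathbb E}_t$ average over the resulting states $s_t$. Set $\mathcal D=\emptyset$.
2. For $l=1,\dots,I$:
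   - For each $h$, let $r_h^l$ be the exponentially weighted mean of a $\rho$-cover of $\mathcal R_h$. An earlier episode of this loop gives $r_h$ the loss $r_h(s_h,a_h)$ minus its mean over the demonstrations.
   - Choose $Q^l\in\arg\min_{Q\in\mathcal Q}\sum_{h\ge t}\operatorname{BE}_h(Q,r^l)-\lambda\widehat{\mathbb E}_t\max_aQ_t(s_t,a)$.
   - Run the policy $\pi^l$ that uses the frozen rules and then $\pi_{Q^l}$. Add the episode to $\mathcal D$.
3. Freeze $\widehat\pi_t=I^{-1}\sum_l\pi_t^l$.

### 5.2 Theoretical Analysis

**Theorem 3 (One Markov Policy).** Suppose Assumptions 1, 2, 4 and (2) hold. With probability at least $1-\delta$, Algorithm 2 returns a Markov policy with $\operatorname{Gap}(\widehat\pi)\le C\varepsilon$. It uses $2HI=O(H^6d\iota/\varepsilon^2)$ episodes.

This bound does not involve $\dim\mathcal R$. Its assumption also follows from a standard one. Define $d_{\rm BE}(\varepsilon')$ as the greatest length, over $h$ and $u\ge\varepsilon'$, of a sequence $(\pi^l,g_l)$ such that
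$$|\mathbb E_{\pi^l}g_l|>u,\qquad \sum_{i<l}(\mathbb E_{\pi^i}g_l)^2\le u^2.$$
Here each $\pi^l$ is greedy for a member of $\mathcal Q$, and each $g_l$ has the form $\mathcal E_h(Q,r)$. This is the Bellman eluder dimension of [11], with $r$ ranging over $\mathcal R$.

**Proposition 1.** For $\varepsilon'\in(0,1]$, Assumption 4 holds with $d^+(\varepsilon')=16H^2d_{\rm BE}(\varepsilon')\log_2(2H/\varepsilon')$.

## 6 Conclusion

Under the model-free assumptions of OPT-AIL, the output size $k$ and sample budget $T$ obey $k\log T=\widetilde\Theta(n)$ in the worst case. Under low Bellman eluder dimension, one Markov policy suffices at polynomial cost. These results are statistical, and we make no claim of computational efficiency. It remains open to remove the logarithmic gap and to treat policies whose memory can change during an episode.

## References

[1] T. Xu, Z. Zhang, Z. Chen, R. Chen, Y. Sun, Y. Yu. Adversarial imitation learning with general function approximation: Theoretical analysis and practical algorithms. arXiv:2605.01778, 2026.

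[2] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[3] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist., 1966.

[4] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

[5] U. Syed, M. Bowling, R. Schapire. Apprenticeship learning using linear programming. ICML, 2008.

[6] P. Alatur, G. Ramponi, N. He, A. Krause. Provably learning Nash policies in constrained Markov potential games. arXiv:2306.07749, 2023.

[7] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[8] W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.

[9] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

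[10] H. Zhong et al. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

[11] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.

[12] Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS, 2023.

[13] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.

[14] N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.

[15] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.

[16] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.

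[17] Y. Babichenko. Query complexity of approximate Nash equilibria. J. ACM, 2016.

[18] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[20] R. Gao, M. Roghani, A. Rubinstein, A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. FOCS, 2024.

[21] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

[22] M. G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. Invent. Math., 2015.

[23] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

## Appendix A: Omitted Proof

### A.1 Proof of Theorem 1

We need the following lemma, proved in A.4. Let $\Delta_n$ be the probability simplex on $[n]$.

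**Lemma 1.** There is an absolute integer $C_1$ such that, for all $n\ge2m\ge2$ and $q\ge1$, some random map $F:\Delta_n\to\Delta_n$ has these properties.

- (a) $\operatorname{supp}F(x)\subseteq\operatorname{supp}x$ for all $x$.
- (b) $\|F(x)-F(x')\|_1\le n^{C_1}\|x-x'\|_\infty$ for all $x,x'$.
- (c) Any algorithm making $q$ adaptive evaluations sees a value with more than $C_1m$ nonzero entries with probability at most $C_1(q\log n)^2e^{-m/3200}$.

**The MDPs.** Put $L=n^{2C_1+2}$, $H=L+n+2$, $\eta=1/(nL)$ and $M=n^n$. Identify the action set $[n]$ with $\mathbb Z_n$. An MDP is specified by a map $F$ satisfying (a), a code $\mathsf c\in[n]^n\setminus\{(1,\dots,1)\}$, and keys $\mathsf k_h(i)\in\mathbb Z_n^{h-2}$ for $2\le h\le L+1$ and $i\in[M]$. There are $n$ absorbing *outcome states*.

- **Step 1.** With probability $1/2$, move to a uniform outcome state. Otherwise enter the writing phase.
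- **Writing, steps $2,\dots,L+1$.** If the string written so far is $z$, the state is $(i,z+\mathsf k_h(i))$, where the label $i\in[M]$ is freshly uniform. Action $a$ leads to outcome $a$ with probability $\eta$, and otherwise is appended to $z$. After the last symbol, draw $j\sim F(\bar z)$, where $\bar z$ is the frequency vector of $z$, and move to the lock state $(j,\emptyset)$.
- **Lock, the next $n$ steps.** Action $a$ takes $(j,p)$ to $(j,pa)$. The last lock action instead leads to an *open state* if $pa=\mathsf c$, and to outcome $j$ otherwise.
- **Step $H$.** Under $r_\theta$, outcome $j$ pays $\theta_j$. At the open state, action $a$ pays $\theta_a$, and we call $a$ the outcome. All earlier rewards vanish.

The state determines $z$, so the process is Markov. Let $\mathcal R=\{r_\theta:\theta\in[0,1]^n\}$.

The expert plays $i\bmod n$ at step 2, repeats the first symbol of $z$ at later writing steps, and plays $1$ elsewhere. By (a), its outcome is uniform.

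**Realizability and completeness.** Write $\theta_{\max}=\max_j\theta_j$. For any code $\mathsf c'$, define $Q^{\theta,\mathsf c'}$ as follows.

| State | Value of action $a$ |
|---|---|
| initial | $\frac12\theta_{\max}+\frac1{2n}\sum_j\theta_j$ |
| writing | $\eta\theta_a+(1-\eta)\theta_{\max}$ |
| lock $(j,p)$ | $\theta_{\max}$ if $pa$ is a prefix of $\mathsf c'$, otherwise $\theta_j$ |
| outcome $j$ | $\theta_j$ |
| open | $\theta_a$ |

Let $\mathcal Q_h$ consist of all $Q_h^{\theta,\mathsf c'}$. Discretizing $\theta$ gives the covering bound. The backup of $Q_{h+1}^{\theta,\mathsf c'}$ is $Q_h^{\theta,\mathsf c'}$ for $h\le H-2$, and $Q_h^{\theta,\mathsf c}$ for $h=H-1$. Also $\mathcal Q_H=\mathcal R_H$. Thus completeness holds, and $Q^{\star,r_\theta}=Q^{\theta,\mathsf c}$.

**The GEC.** Take $r_\theta$ and $Q\in\mathcal Q$, where $Q_h$ has parameter $\theta^h$ and an arbitrary code. Put $\theta^{H+1}=\theta$ and $\Delta=\max_{h\ge2}\|\theta^h-\theta\|_\infty$. Let $e_1$ be the Bellman error at the initial state, which does not depend on the action.

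Every policy $\pi$ occupies outcome $j$ with probability at least $1/(2n)$ at each step $h\ge2$. The Bellman error there is $\theta_j^h-\theta_j^{h+1}$. By Cauchy–Schwarz,
$$\mathbb E_\pi\sum_h\mathcal E_h(Q,r_\theta)^2\ge e_1^2+\frac{\Delta^2}{2nH}.$$
Every action of $\pi_Q$ at a writing or open state satisfies $\theta_a\ge\theta_{\max}-2\Delta$. By (a), so does every outcome it reaches through the writing phase. Consequently,
$$e:=V(Q)-V_{r_\theta}^{\pi_Q}\le e_1+2\Delta,\qquad e_+^2\le9nH\,\mathbb E_\pi\sum_h\mathcal E_h(Q,r_\theta)^2\quad\text{for every }\pi.$$
Let $b=9nH/(2\mu)$. The $l$-th prediction error in (1), minus its squared-error term, is therefore at most $\min\{1,b/(l-1)\}$. These differences sum to at most
$$1+\varepsilon'I+\int_0^\infty\big(\min\{1,b/t\}-\varepsilon'\big)_+dt=1+\varepsilon'I+b\log(1/\varepsilon').$$
This proves the stated GEC bound.

**Hardness.** Take $m=\lfloor n/(2C_1k)\rfloor$ and $q=T+k$ in Lemma 1. Independently draw $F$, uniform keys, a uniform code, and a uniform true parameter $\theta\in\{0,1\}^n$. For small $c$, the hypothesis makes both $n$ and $m/\log(nT)$ larger than any prescribed constant. It also gives $T\le e^{cn}$.

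Let $\pi^1,\dots,\pi^k$ be the returned components. Let $\mu_h^l$ be the action distribution of $\pi^l$ averaged uniformly over the writing states of step $h$. Define
$$x^l=\frac1L\sum_{h=2}^{L+1}\mu_h^l,\qquad S=\bigcup_l\operatorname{supp}F(x^l).$$
Each query can be simulated with at most one evaluation of $F$, and each $x^l$ is computable from the output. By (c), $|S|\le n/2$ with probability at least $0.99$.

Let $\Phi$ be the mixture's outcome distribution, conditional on entering the writing phase. To bound $\mathbb E[1-\Phi(S)]$, run one further episode under this condition and consider four events.

1. *It leaves the writing phase early.* This has probability at most $L\eta=1/n$.
2. *It opens the lock.* Answers do not depend on the code until some guess is correct. Including this episode there are at most $T+1$ guesses, so the probability is at most $(T+1)/(n^n-1)$.
3. *It draws a label whose key was used in a query.* This has probability at most $LT/M$.
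4. *None of these occurs, but its outcome lies outside $S$.* Condition on $F$, the code, the learner's run and the used keys. The unused keys remain independent and uniform. Until event 1 or 3 occurs, we can thus couple the episode to one with independent uniform writing states. In that episode, component $l$ writes independent symbols with laws $\mu_h^l$, so $\mathbb E\|\bar z-x^l\|_2\le L^{-1/2}$. By (b), event 4 has probability at most $n^{C_1}L^{-1/2}=1/n$.

Hence $\mathbb E[1-\Phi(S)]\le3/n$. By Markov's inequality, with probability at least $0.98$ both $\Phi(S)\ge0.9$ and $|S|\le n/2$. If $u$ is the uniform distribution, this gives $\|u-\Phi\|_2\ge0.8/\sqrt n$.

The imitation gap is
$$\tfrac12\langle\theta,u-\Phi\rangle=X/4,\qquad X=\sum_j(2\theta_j-1)(u_j-\Phi_j).$$
The parameter $\theta$ is independent of $\Phi$. Given $\Phi$, the sum $X$ is symmetric and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $X\ge\|u-\Phi\|_2/2$ with probability at least $3/32$. Thus the gap is at least $1/(10\sqrt n)$ with probability at least $0.98\cdot3/32>1/12$. Averaging yields a fixed instance. ∎

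### A.2 Proof of Theorem 2

Define the approximate subdifferential and its normalized volume by
$$\partial(\theta)=\big\{p\in H\mathbb B:\ V^\star(\theta')\ge V^\star(\theta)+\langle p,\theta'-\theta\rangle-A^{-10}\ \text{ for all }\theta'\in\Theta\big\},$$
$$v(\theta)=\frac{\operatorname{vol}(\partial(\theta)+A^{-3}\mathbb B)}{\operatorname{vol}(A^{-3}\mathbb B)}.$$
The set $\partial(\theta)$ is nonempty, compact and convex. We use three lemmas, proved in A.5–A.7.

**Lemma 2 (Few Failures).** With probability at least $1-\delta/2$, throughout Algorithm 1, every estimate $\widehat\ell_\pi$ is $\alpha$-accurate on $\Theta$, every $Q^{\star,r_\theta}$ is plausible for $\theta$, and at most $64dH/\alpha^2$ tests fail.

On this event, the function $\ell=\text{Solve}(\theta)$ satisfies
$$\ell(\theta)\ge V^\star(\theta)-2\alpha,\qquad \ell\le V^\star+\alpha\ \text{ on }\Theta.\tag{4}$$
In particular, the true optimal Q-functions always satisfy (3).

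**Lemma 3 (Search).** Assume the event of Lemma 2. Let $\theta\in\Theta'+A^{-1}\mathbb B$. Let $\ell$ be affine and $H$-Lipschitz, with $\ell\le V^\star+\alpha$ on $\Theta$ and $\ell(\theta)\ge V^\star(\theta)-A^{-12}$. If $\pi=\text{Search}(\theta,\ell,E)$ and $p=\nabla\widehat\ell_\pi-\nabla\ell$, then
$$\|\Pi_Ep\|\le4/A,\qquad \nabla\ell,\nabla\widehat\ell_\pi\in\partial(\theta),\qquad \ell-\ell_\pi\le7\alpha+2n\|p\|\ \text{ on }\Theta.$$

**Lemma 4 (Volume).** For $\theta\in\Theta'$ and $z$ uniform on $A^{-1}\mathbb B$, we have $\mathbb E\,v(\theta+z)\le e^2$.

By independence and Lemma 4, the sum over net points of $\prod_iv(\theta+z_i)$ has expectation at most $A^{14n}e^{2\kappa}$. With probability at least $1-1/A\ge1-\delta/4$, therefore,
$$\prod_{i\le\kappa}v(\theta+z_i)\le A^{15n+\kappa}\quad\text{for every net point }\theta.\tag{5}$$
Assume (5), the event of Lemma 2, and the event following (2). In every round, the target satisfies $g\le V^\star+\varepsilon$.

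**Splitting.** The losses are $2H$-Lipschitz on a set of diameter at most $2n$. Gradient descent thus reaches average regret $\alpha$ in $O(n^2H^2/\alpha^2)$ iterations. By (4) and convexity of $V^\star$, every $\theta\in\Theta'$ satisfies
$$\frac1\kappa\sum_iV^\star(\bar\theta+z_i)-g(\bar\theta)\le\frac1\kappa\sum_i\ell_i(\theta+z_i)-g(\theta)+3\alpha.\tag{6}$$
The left side is at least $-\varepsilon-H/A$. Removing the shifts and passing from $\Theta'$ to $\Theta$ costs $O(nH/A)$, so
$$\frac1\kappa\sum_i\ell_i\ge g-2\varepsilon\quad\text{on }\Theta.\tag{7}$$
Taking $\theta=\bar\theta$ in (6) shows that the numbers $(V^\star-\ell_i)(\bar\theta+z_i)$ sum to at most $3\kappa\alpha$. Each is at least $-\alpha$, so each is at most $4n\alpha$. Moving to $\theta_i$ adds at most $2H\alpha$. Hence Lemma 3 applies to every $(\theta_i,\ell_i)$.

**Merging.** An accepted policy has $\|p\|\le5/A$, so $\ell_\pi\ge\ell_i-\varepsilon$ on $\Theta$.

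Suppose index $i$ enlarges $E$ exactly $j_i\le n$ times. Then $\partial(\theta_i)$ contains points $p_0=\nabla\ell_i,p_1,\dots,p_{j_i}$, where each $p_l$ with $l\ge1$ is more than $1/A$ from the affine hull of its predecessors. By convexity, it contains all points
$$p_0+\sum_{l=1}^{j_i}\frac{a_l}{nA}(p_l-p_0),\qquad a_l\in\{0,\dots,A-1\}.$$
Considering the last differing coefficient shows that any two are more than $1/(nA^2)\ge2A^{-3}$ apart. Thus $v(\theta_i)\ge A^{j_i}$, and (5) gives $\sum_ij_i\le15n+\kappa$. Fewer than half of the indices are therefore abandoned.

If $\kappa=1$, the first round ends with one policy. Otherwise the output has at most $J\kappa\le k$ policies.

**Accuracy.** Let $w_t\le2^{1-t}$ and $g_t$ be the weight and target in round $t$. By (7),
$$w_t(g_t-3\varepsilon)\le\frac{w_t}\kappa\sum_{\pi\text{ accepted in round }t}\ell_\pi+w_{t+1}g_{t+1}.$$
Sum over rounds. The final remainder is at most $2^{-J}H\le\varepsilon$, and all values are nonnegative. The output thus has value at least $\widehat V_r^{\rm E}-7\varepsilon\ge V_r^{\pi^{\rm E}}-8\varepsilon$ for every $r$.

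**Cost.** Each grid has $(Ad)^{O(1+n/\kappa)}$ points. There are $A^{O(1)}$ searches, and each failed test restarts at most one sweep. Hence there are $(Ad)^{O(1+n/\kappa)}$ tests, each costing at most $2m$ episodes. Finally, $n/\kappa\le1+2nJ/k$. ∎

### A.3 Proof of Theorem 3

Let $\bar\pi^t$ be the uniform mixture of the policies $\pi^l$ in stage $t$, and let $\bar\pi^0=\pi^{\rm E}$. Define
$$G_t=\max_r\big(\widehat V_r^{\rm E}-V_r^{\bar\pi^t}\big),\qquad U_t(r)=\mathbb E_{\widehat\pi}\Big[\sum_{h<t}r_h(s_h,a_h)+\max_aQ_t^{\star,r}(s_t,a)\Big].$$
For $t\ge2$, the component drawn by $\bar\pi^{t-1}$ has no influence before step $t-1$. Therefore $\bar\pi^{t-1}$ and $\widehat\pi$ have the same trajectory law up to $s_t$. This is also trivially true for $t=1$. No continuation beats the optimal one, so
$$U_t(r)\ge V_r^{\bar\pi^{t-1}}\ge\widehat V_r^{\rm E}-G_{t-1}\quad\text{for all }r\in\mathcal R.\tag{8}$$
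The concentration statements below hold in all stages together with probability at least $1-\delta/2$.

**Reward error.** Convexity gives $r^l\in\mathcal R$. Exponential weights, with its standard step size, has regret $O(\sqrt{I\iota})$ on each cover. Apply Azuma's inequality to $r_h^l$ and to each cover element. Summing over $h$ and using (8),
$$G_t\le G_{t-1}+\frac1I\sum_l\big(U_t(r^l)-V_{r^l}^{\pi^l}\big)+O\big(H\sqrt{\iota/I}+H\rho\big).\tag{9}$$

**Policy error.** Lemma 6 below applies with $b=O(H^2\iota)$. Comparing $Q^l$ with $Q^{\star,r^l}$ in the objective gives
$$\widehat{\mathbb E}_t\Big[\max_aQ_t^{\star,r^l}-\max_aQ_t^l\Big]\le\frac{2Hb}\lambda-\frac1{2\lambda}\sum_{i<l}\mathbb E_{\pi^i}\sum_{h\ge t}\mathcal E_h(Q^l,r^l)^2.$$
By Hoeffding's inequality on a cover of $\mathcal Q_t$, replacing $\widehat{\mathbb E}_t$ by the true expectation costs $O(H\sqrt{\iota/I}+\rho)$.

The frozen prefix is a voting policy. Since $\mathcal Q$ is a product, its trajectory law is a mixture of those of greedy prefixes $\pi_{Q^0}$. We may therefore average Assumption 4 over $Q^0$. With $\mu=1/\lambda$, the squared errors cancel and
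$$\frac1I\sum_l\big(U_t(r^l)-V_{r^l}^{\pi^l}\big)\le\frac{2Hb}\lambda+\frac{\lambda d}{2I}+\sqrt{\frac{dH}I}+\frac\varepsilon H+O\big(H\sqrt{\iota/I}+\rho\big)=O(\varepsilon/H).$$

By (9), $G_H\le G_0+O(\varepsilon)$. The policies $\bar\pi^H$ and $\widehat\pi$ have the same trajectory law. Finally, (2) gives $G_0\le\varepsilon$ and $\operatorname{Gap}(\widehat\pi)\le G_H+\varepsilon$. ∎

### A.4 Proof of Lemma 1

We treat $x$ as a vector of scores and break near-ties at geometrically decreasing scales.

**Partitions.** Let $D=\lceil640\log n\rceil$. We claim that there are $D$ partitions of $[n]$, each into $2m$ nonempty groups, with this property: deleting at least a $1/320$ fraction of the groups from every partition leaves at most $1282m$ indices that belong to no deleted group.

In each partition, put the first $2m$ indices in distinct groups and assign the rest independently and uniformly. There are at most $4^{mD}$ deletion patterns. The probability that some pattern leaves $t=1280m$ randomly assigned indices is at most
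$$4^{mD}n^te^{-Dt/320}\le(4/e^2)^{mD}<1.$$
This proves the claim. Name the groups of partition $l$ as $G_{l,j}^+$ and $G_{l,j}^-$, for $j\in[m]$.

**The map.** Take $f$ from Lemma 5 below with $U=qD$. Put $\delta_l=1000^{-l}/n$, and let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. Starting from $\xi^0=x$, define for $l=1,\dots,D$
$$y_j^l=\max_{i\in G_{l,j}^+}\xi_i^{l-1}-\max_{i\in G_{l,j}^-}\xi_i^{l-1},\qquad x^l=\operatorname{clip}(y^l/\delta_l).$$
Obtain $\xi^l$ from $\xi^{l-1}$ by subtracting $\delta_lf_j(x^l)$ from every score in $G_{l,j}^+$, for each $j$. Finally, set
$$F_i(x)\ \propto\ \big(\xi_i^D-\max\xi^D+\delta_{D+1}\big)_+.$$

Level $l$ changes each score by at most $\delta_l$. Hence
$$F_i(x)>0\quad\Longrightarrow\quad \xi_i^l>\max\xi^l-3\delta_{l+1}\quad(0\le l\le D).\tag{10}$$
Since $\max x\ge1/n$, the case $l=0$ proves (a).

Each level is Lipschitz in the sup norm with an absolute constant. The final normalization is $(4n/\delta_{D+1})$-Lipschitz from $\ell_\infty$ to $\ell_1$. Since $D=O(\log n)$, this proves (b).

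For (c), $q$ evaluations of $F$ use $U$ evaluations of $f$. Except with probability $8U^2e^{-m/3200}$, all of them satisfy $\|x^l-f(x^l)\|_1>m/40$. Each coordinate difference is at most $2$, so at least $m/160$ coordinates differ by at least $1/80$. For such a coordinate, the maxima of the two groups after level $l$ differ by
$$|y_j^l-\delta_lf_j(x^l)|\ge\delta_l|x_j^l-f_j(x^l)|\ge\delta_l/80>3\delta_{l+1}.$$
By (10), the lower group does not meet $\operatorname{supp}F(x)$. Every level therefore excludes at least a $1/320$ fraction of its groups, and $|\operatorname{supp}F(x)|\le1282m$. ∎

### A.5 Proof of Lemma 2

Let $I=\lfloor64dH/\alpha^2\rfloor+1$, and consider the run up to its $I$-th failure, if there is one. It makes at most $(Ad)^{O(n)}$ tests, and $|\mathcal D|\le Im$. Hoeffding's inequality for the $n+1$ coefficients of each affine estimate makes all estimates $\alpha$-accurate with probability at least $1-\delta/4$.

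Since $\log\mathcal N_\rho(\mathcal R)\le n\log(3n/\rho)$, Lemma 6 holds with $b\le m$, with probability at least $1-\delta/4$. This gives plausibility of the optimal Q-functions.

Suppose that $I$ tests $(\theta^l,Q^l,\pi^l)$ fail, and write $r^l=r_{\theta^l}$. Failure and plausibility imply
$$V(Q^l)-V_{r^l}^{\pi^l}>\alpha,\qquad \sum_{i<l}\mathbb E_{\pi^i}\mathcal E_h(Q^l,r^l)^2\le4\quad\text{for all }h.$$
By (3) and the coarse mesh, every step-$h$ voter of $\pi^l$ is within $\sigma=\alpha/(8\sqrt{dH})$ of $Q_h^l$. This is trivial for tests made by Solve.

Fix the run, and form $f^l\in\mathcal Q$ by drawing one voter of $\pi^l$ independently at each step. The trajectory law of $\pi_{f^l}$ averages to that of $\pi^l$. Moreover,
$$V(f^l)\ge V(Q^l)-\sigma,\qquad \mathcal E_h(f^l,r^l)^2\le2\mathcal E_h(Q^l,r^l)^2+8\sigma^2.$$
Apply (1) to $(f^l,r^l)$, take expectations, and then optimize $\mu$:
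$$I(\alpha-\sigma)\le\sqrt{d(8HI+4HI^2\sigma^2)}+\sqrt{dHI}+\alpha I/8.$$
This yields $\alpha I/2\le4\sqrt{dHI}$, contrary to the choice of $I$. ∎

### A.6 Proof of Lemma 3

When Search stops, (3), (4) and the tests give, for every $y\in W$,
$$\widehat\ell_{\pi_y}(y)\ge V^\star(y)-5\alpha,\qquad \widehat\ell_{\pi_y}\le V^\star+\alpha\ \text{ on }\Theta.$$
Since $6\alpha+2H\sqrt nA^{-11}\le A^{-10}$, we have $\nabla\widehat\ell_{\pi_y}\in\partial(\theta)$. The hypotheses give $\nabla\ell\in\partial(\theta)$ directly. Also $(\ell-\widehat\ell_{\pi_y})(y)\le6\alpha$. Since $\Theta$ has diameter at most $2n$, this proves the last claim.

For the first claim, note that $(\ell-\widehat\ell_{\pi_y})(\theta)\ge-A^{-12}-\alpha$. Subtracting gives
$$\langle y-\theta,\nabla\ell-\nabla\widehat\ell_{\pi_y}\rangle\le2A^{-12}\qquad(y\in W).\tag{11}$$
The rounding distributions at $y,y'\in Y$ are within $dA^{15}\|y-y'\|_1$ in total variation, using the cube's coordinates. Coupling the $H$ steps gives
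$$|\ell_{\pi_y}-\ell_{\pi_{y'}}|\le H^2dA^{15}\|y-y'\|_1\quad\text{on }\Theta.\tag{12}$$
Thus $\psi(y)=\Pi_E(\nabla\ell-\nabla\ell_{\pi_y})$ is continuous.

By Brouwer's theorem, $y\mapsto\operatorname{Proj}_Y(y+\psi(y))$ has a fixed point $y^*$. This point maximizes $\langle\cdot,\psi(y^*)\rangle$ over $Y$, so
$$\langle y^*-\theta,\psi(y^*)\rangle\ge A^{-11}\|\psi(y^*)\|.$$
Let $y\in W$ be nearest to $y^*$. Then $\|y-y^*\|\le\alpha/H$. By (12), the functions $\widehat\ell_{\pi_y}$ and $\ell_{\pi_{y^*}}$ differ by at most $2\alpha$ on $\Theta\supseteq\mathbb B$, so their gradients differ by at most $2\alpha$. Now (11) gives
$$A^{-11}\|\psi(y^*)\|\le2A^{-12}+4\alpha\le3A^{-12}.$$
Hence $\|\Pi_E(\nabla\ell-\nabla\widehat\ell_{\pi_y})\|\le3/A+2\alpha\le4/A$. Search minimizes this quantity. ∎

### A.7 Proof of Lemma 4

Put $s=A^{-3}$ and consider the compact set
$$\Omega=\{(x,p):x\in\theta+A^{-1}\mathbb B,\ p\in\partial(x)+s\mathbb B\}.$$
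The shear $(x,p)\mapsto(x+sp,p)$ preserves volume. Its first coordinate lies in a ball of radius $A^{-1}+2Hs\le A^{-1}(1+1/n)$.

Suppose that $(x,p)$ and $(x',p')$ have the same sheared first coordinate, so $x-x'=-s(p-p')$. Choose $q\in\partial(x)$ and $q'\in\partial(x')$ within $s$ of $p$ and $p'$. Adding their defining inequalities gives $\langle q-q',x-x'\rangle\ge-2A^{-10}$. Therefore
$$\|p-p'\|^2\le2s\|p-p'\|+2A^{-10}/s,$$
which implies $\|p-p'\|\le2s(1+1/n)$.

By the isodiametric inequality, a set has volume at most that of a ball with the same diameter. Each fiber of the sheared set thus has volume at most $e\operatorname{vol}(s\mathbb B)$. Fubini's theorem gives
$$\operatorname{vol}(\Omega)\le e^2\operatorname{vol}(A^{-1}\mathbb B)\operatorname{vol}(s\mathbb B),$$
which is the claim. ∎

### A.8 Proof of Proposition 1

Since $\mathcal Q$ is a product, each $\pi^l$ in Assumption 4 is greedy for a member of $\mathcal Q$. Its prediction error telescopes to $\sum_{h\ge t}\mathbb E_{\pi^l}\mathcal E_h(Q^l,r^l)$. Fix $h$, write $D=d_{\rm BE}(\varepsilon')$, and let
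$$e_l=\mathbb E_{\pi^l}\mathcal E_h(Q^l,r^l)\le H,\qquad b_l=\sum_{i<l}\big(\mathbb E_{\pi^i}\mathcal E_h(Q^l,r^l)\big)^2.$$

Fix a scale $u=2^j\varepsilon'<H$ with $j\ge0$. Consider the indices with $u<e_l\le2u$ and $e_l>\mu b_l/2$. They have $b_l<4u/\mu$. Place them in order into $\lfloor4/(\mu u)\rfloor+1$ bins, always choosing a bin whose earlier members contribute at most $u^2$ to $b_l$. Such a bin exists by pigeonhole. Each bin has at most $D$ members, so these indices contribute at most $8D/\mu+2uD$.

Sum over scales and steps, and apply Jensen's inequality to $b_l$. The left side of (1), minus its squared-error term, is at most
$$\varepsilon'HI+8HD\log_2(2H/\varepsilon')/\mu+4H^2D.$$
It is also at most $HI$. We may therefore replace the last term by $\min\{4H^2D,HI\}\le\sqrt{4H^2D\cdot HI}$. ∎

### A.9 Technical Lemmas

**Lemma 5 (Hard Fixed Points; cf. [16–18]).** For all $m,U\ge1$, there is a random map $f:[-1,1]^m\to[-1,1]^m$ that is Lipschitz in the sup norm with an absolute constant and has the following property. Any algorithm making $U$ adaptive evaluations queries a point with $\|x-f(x)\|_1\le m/40$ with probability at most $8U^2e^{-m/3200}$.

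*Proof.* Put $\tau=1/20$. Draw $w_0,\dots,w_U$ independently and uniformly from $\{\pm1\}^m$. Let $w(t)$ interpolate them linearly and be constant outside $[0,U]$. Define
$$z_i=\frac{\langle x,w_i\rangle}m,\qquad u_i=\Big(z_i-\max\Big\{\tau,\max_{|j-i|\ge2}z_j\Big\}\Big)_+,\qquad \varrho=\sum_iu_i,$$
$$f(x)=w_0+\frac1{\max\{\varrho,1/8\}}\sum_iu_i\Big(w\big(i+\operatorname{clip}(16\varrho-3)\big)-w_0\Big).$$
The support $S$ of $u$ lies within two adjacent indices, and each $u_i$ is $2$-Lipschitz. Hence $\|u(x)-u(x')\|_1\le8\|x-x'\|_\infty$, and $f$ has an absolute Lipschitz constant. The formula expresses $f(x)$ as $\sum_ip_iw_i$ for a probability vector $p$.

Except with probability $(U+1)^2e^{-m/3200}$, all distinct $w_i,w_j$ satisfy $|\langle w_i,w_j\rangle|\le m\tau/2$. Assume this, and suppose $\|x-f(x)\|_1\le m\tau/2$. Then $|z_i-p_i|\le\tau$ for all $i$, so $S\subseteq\operatorname{supp}p$. There are three cases.

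- If $\varrho\le1/8$, then $\operatorname{supp}p\subseteq\{0\}\cup(S-1)$. Considering $\max S$ forces $S\subseteq\{0\}$. Thus $p_0=1$ and $u_0\ge1-2\tau$, a contradiction.
- If $1/8<\varrho<1/4$, then $p$ is the convolution of two distributions on adjacent pairs of integers, clamped to $[0,U]$. It has three consecutive masses $p_-,p_\circ,p_+$, possibly zero, with $\min\{p_-,p_+\}\le1/4$. Hence $\varrho\ge p_\circ+|p_+-p_-|-4\tau\ge1/2-4\tau>1/4$, a contradiction.
- If $\varrho\ge1/4$, then $p$ is supported on $\{\min(i+1,U):i\in S\}$. Considering $\min S$ forces $S=\{U\}$.

Every such $x$ therefore has $z_U>\tau$.

Now answer the $t$-th query using the same formula with $z_j$ replaced by $0$ for $j\ge t$. That answer depends only on the query and $w_0,\dots,w_t$. The $t$-th query in this modified run is thus independent of $w_t,\dots,w_U$. By Hoeffding's inequality, except with probability $U^2e^{-m\tau^2/2}$, every query $t$ has $z_j\le\tau$ for all $j\ge t$. In that event the modified and true runs coincide, and no query has $z_U>\tau$. Adding the two failure probabilities proves the lemma. ∎

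**Lemma 6 (Bellman Error Concentration; cf. [1, 11]).** Suppose Assumption 2 holds, and let $\mathcal D$ grow by episodes from adaptively chosen policies $\pi^i$. Put
$$b=C\Big(H^2\log\frac{2H\mathcal N_\rho(\mathcal Q)\mathcal N_\rho(\mathcal R)}\delta+|\mathcal D|H\rho\Big).$$
With probability at least $1-\delta$, at all times and for all $h$, $Q\in\mathcal Q$ and $r\in\mathcal R$,
$$\operatorname{BE}_h(Q^{\star,r},r)\le b,\qquad \operatorname{BE}_h(Q,r)\ge\frac12\sum_{i\le|\mathcal D|}\mathbb E_{\pi^i}\mathcal E_h(Q,r)^2-b.$$

*Proof.* Fix $(Q_h,Q_{h+1},r_h)$. Let $X_i$ be the squared loss of $Q_h$ on episode $i$ minus that of $\mathcal T_h^rQ_{h+1}$. Conditionally on the past,
$$\mathbb EX_i=\mathbb E_{\pi^i}\mathcal E_h(Q,r)^2,\qquad |X_i|\le4H^2,\qquad \mathbb EX_i^2\le16H^2\,\mathbb EX_i.$$
Take $\eta=1/(32H^2)$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. Then $\exp(\eta\sum_i(\mathbb EX_i/2-X_i))$ is a supermartingale, where the expectations are conditional.

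Apply Ville's maximal inequality and a union bound over $h$ and the three covers. Passing to a cover changes each term by $O(H\rho)$. Thus $\sum_iX_i\ge\frac12\sum_i\mathbb EX_i-b$ uniformly.

Completeness gives $\operatorname{BE}_h(Q,r)\ge\sum_iX_i$, which proves the second claim. For the first, take $Q_{h+1}=Q_{h+1}^{\star,r}$ and observe that $\operatorname{BE}_h(Q^{\star,r},r)=\max_{Q_h}(-\sum_iX_i)\le b$. ∎
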